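# GROUPS AND SEMIGROUPS OF SYMMETRIC CONE AUTOMORPHISMS WITH THE GLOBAL UNIQUENESS PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which groups and semigroups of automorphisms of a symmetric cone consist entirely of transformations whose linear complementarity problems are all uniquely solvable, and we determine them up to conjugacy. After a conjugation, each lies in the product of a commutative group of quadratic representations and a semigroup of algebra automorphisms with the same property. On a simple algebra of rank at least three, the latter are exactly the semigroups without involutions that are conjugate into one of an explicit list of compact groups. In that setting the finite groups are cyclic of odd order, with one exception: a nonabelian group of order 21, which acts on the $3\times3$ octonion Hermitian matrices by permuting the imaginary units.

**Key Words.** Euclidean Jordan algebra, symmetric cone, automorphism group, $\mathbf R_0$-property, **GUS**-property, octonions.

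**Mathematics Subject Classification.** Primary 90C33, 17C30, Secondary 15A60, 22C05

## 1. Introduction

Given a Euclidean Jordan algebra $V$ with cone of squares $K$, a linear map $L:V\to V$, and $q\in V$, the *linear complementarity problem* $\mathrm{LCP}(L,K,q)$ asks for an $x$ with
$$x\in K,\qquad Lx+q\in K,\qquad \langle Lx+q,x\rangle=0 .$$
If there is exactly one solution for every $q$, then $L$ has the **GUS**-property. For several kinds of automorphisms of $K$ this property has a simple description.

(1) On real symmetric matrices, $X\mapsto AXA^T$ has it if and only if $A$ or $-A$ is positive definite (Bhimasankaram et al. [2]).

(2) An algebra automorphism of the Lorentz algebra $\mathcal L^n$ has it if and only if $-1$ is not an eigenvalue (Gowda and Sznajder [9, Theorem 5.1]).

(3) On a simple algebra, the quadratic representation $P_a$ has it if and only if $a$ or $-a$ is interior to $K$ [9, Theorem 6.5].

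These results treat one transformation at a time, although the automorphisms form a group. The **GUS**-property survives inversion but not composition: by (2), a quarter turn of $\mathcal L^3$ has it and its square does not.

Call a semigroup of automorphisms of $K$ a **GUS**-*semigroup* if all its members have the property, and define **GUS**-*groups* likewise. Items (2) and (3) supply two quite different families. One consists of the groups of odd order in $O(n-1)$, acting on $\mathcal L^n$. The other consists of the commutative groups of maps $P_a$ with $a$ interior to $K$. Our question is:

*What are all the* **GUS**-*semigroups? In particular, what becomes of the groups of odd order in higher rank?*

This does not seem to have been asked. The closest results we know concern the powers of one matrix.

(a) A complex matrix all of whose powers have positive definite Hermitian part is Hermitian (DePrima and Richard [5], Johnson [12]).

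(b) Motivated by the numerical ranges of matrix powers, Johnson and Newman [13] showed that, for three distinct numbers of modulus one, some $k$th powers contain $0$ in their convex hull, unless the numbers form a scalene triangle of vertices of a regular heptagon.

(c) Hershkowitz and Johnson [11] studied matrices all of whose powers are **P**-matrices, that is, have the **GUS**-property on the orthant.

The paper proceeds as follows.

- Section 3 provides tools concerning a single automorphism.
- Section 4 reduces the question, up to conjugacy, to algebra automorphisms (Theorem 4.2).
- Section 5 lists all **GUS**-semigroups of algebra automorphisms of simple algebras of rank at least three (Theorem 5.1). Rank two is covered by (2).
- Section 6 gives consequences for finite groups, quadratic representations, and Lyapunov-like transformations.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

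Our reference is [7]. We use the trace inner product; other choices lead to the same complementarity problems. The unit is $e$, and $a>0$ means that $a$ is interior to $K$. We put $L_ax=a\circ x$ and $P_a=2L_a^2-L_{a^2}$, and recall that $P_{P_ab}=P_aP_bP_a$.

For an idempotent $f$, the map $P_f$ is the orthogonal projection onto the subalgebra $V_f=\{x:f\circ x=x\}$. The faces of $K$ are the cones $K_f=K\cap V_f$.

The simple algebras are $\mathbb R$, the Lorentz algebras $\mathcal L^n$ $(n\ge3)$, the algebras $\mathcal S^n,\mathcal H_n,\mathcal Q_n$ $(n\ge3)$ of real, complex and quaternion Hermitian matrices, and the algebra $\mathcal O_3$ of $3\times3$ octonion Hermitian matrices.

### 2.2. Complementarity concepts

We write $Aut(K)$ and $Aut(V)$ for the groups of cone and algebra automorphisms. A map $L$ has the $\mathbf R_0$-property if $\mathrm{LCP}(L,K,0)$ has only the zero solution. Both this and the stronger **GUS**-property are preserved by *congruences* $L\mapsto\Gamma^TL\Gamma$ with $\Gamma\in Aut(K)$.

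**Proposition 2.1** ([9, Proposition 3.1 and Theorem 4.2]). *For $L\in Aut(K)$, the $\mathbf R_0$-property is equivalent to the positivity of $\langle Lx,x\rangle$ on $K\setminus\{0\}$, and also to its positivity on primitive idempotents. It implies that $\mathrm{LCP}(L,K,q)$ is solvable for every $q$. If $L\in Aut(V)$, it also implies that $-1$ is not an eigenvalue of $L$.*

Thus an *involution*, by which we mean an element of order two in $Aut(V)$, never has the $\mathbf R_0$-property.

Cone automorphisms permute the simple ideals, so those with the $\mathbf R_0$-property preserve each of them. Hence the **GUS**-semigroups of $V$ are the subsemigroups of products of **GUS**-semigroups of its simple ideals.

### 2.3. Automorphisms

We use the following standard facts; see [3, 7, 10, 16].

**(F1)** Each $L\in Aut(K)$ has polar decomposition $L=P_aU$ with $a>0$ and $U\in Aut(V)$. In particular, $L\in Aut(V)$ exactly when $Le=e$. A compact subgroup of $Aut(K)$ fixes the average $p>0$ of the orbit of $e$, and is conjugated into $Aut(V)$ by $P_{\sqrt p}$.

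**(F2)** Each invertible $L$ has a unique real Jordan decomposition $L=Ce^X$, where $C$ generates a bounded group, $X$ has real spectrum, and $CX=XC$. It is compatible with restriction to invariant subspaces. If $L\in Aut(K)$, then $C$ and all $e^{tX}$ lie in $Aut(K)$, because $Aut(K)$ is open in a real algebraic group.

**(F3)** The cone automorphisms of $\mathcal S^n$ are the maps $X\mapsto AXA^T$ with $A$ invertible. Those of $\mathcal H_n$ form two components, $X\mapsto AXA^*$ and $X\mapsto A\bar XA^*$. Maps of the second kind lack the $\mathbf R_0$-property, since $v^*A\bar v=0$ has a nonzero solution. The groups $Aut(\mathcal Q_n)=Sp(n)/\{\pm I\}$ and $Aut(\mathcal O_3)=F_4$ are connected, and $F_4$ is simply connected.

**(F4)** For $\mathcal H_n,\mathcal Q_n,\mathcal O_3$, every element of the identity component of $Aut(V)$ is conjugate into a maximal torus $T$, and $T$ fixes each member of a Jordan frame.

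- For $\mathcal H_n$, the torus consists of the unitary matrices $\mathrm{diag}(z_1,\dots,z_n)$ modulo scalars. Its nontrivial weights on $V$ are $z_i/z_j$, $i\ne j$.
- For $\mathcal Q_n$, it consists of the same matrices modulo $\pm I$, with weights $z_i^{\pm1}z_j^{\pm1}$, $i<j$.
- For $\mathcal O_3$, the nontrivial weights are the 24 short roots of $F_4$, each of multiplicity one. Distinct weights in the same Peirce space are orthogonal or opposite. These roots form a system of type $D_4$, so we identify $T$ and its weights with those of $\mathcal Q_4$.

Permutations of the $z_i$ are realized by conjugation, and so are inversions of the $z_i$ in the last two cases. For $\mathcal O_3$, triality also conjugates the circle $(z,z,z,z)$ to $(z,1,1,1)$.

## 3. A single automorphism

For complex matrices, part (b) of the next lemma goes back to DePrima and Johnson [4].

**Lemma 3.1.** *Let $L\in Aut(K)$ have the $\mathbf R_0$-property.*

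*(a) For each idempotent $f\neq0$, the compression $P_fL|_{V_f}$ is an automorphism of $K_f$ with the $\mathbf R_0$-property.*

*(b) There is a $b>0$ with $P_bLP_b\in Aut(V)$.*

*Proof.* (a) Write $L(K_f)=K_g$. For $0\ne x\in K_f$, the inequality $\langle x,Lx\rangle>0$ forces $\langle x,g\rangle>0$. So $P_fg$ is interior to $K_f$, and $P_fP_gP_f=P_{P_fg}$ maps $K_f$ onto itself. Therefore
$$K_f\subseteq P_f(K_g)=P_fL(K_f)\subseteq K_f .$$
The $\mathbf R_0$-property follows from Proposition 2.1.

(b) For $\varepsilon>0$, apply Brouwer's theorem on $\{x\in K:\operatorname{tr}x=1\}$ to the normalization of $x\mapsto(Lx+\varepsilon e)^{-1}$. This gives $x_\varepsilon>0$ of trace one with $Lx_\varepsilon+\varepsilon e=\rho_\varepsilon x_\varepsilon^{-1}$. Taking the inner product with $x_\varepsilon$ shows that $\rho_\varepsilon$ stays away from $0$ and $\infty$ as $\varepsilon\to0$, so $x_\varepsilon^{-1}$ stays bounded. Passing to a limit and scaling, we get $m>0$ with $Lm=m^{-1}$. For $b=\sqrt m$ we have $P_bLP_be=e$. □

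**Lemma 3.2.** *A cone automorphism with the $\mathbf R_0$-property has no negative eigenvalue.*

*Proof.* We may assume that $V$ is simple and $V\neq\mathbb R$. On $\mathcal S^n$, the matrix $A$ in (F3) is positive or negative definite, so no product of two of its eigenvalues is negative.

On $\mathcal L^n$, suppose $L^Tz=-\lambda z$ with $\lambda>0$ and $z=(z_0,\bar z)\ne0$. Then $z\notin K\cup -K$, and we may assume $z_0\le0$. Define a homeomorphism $\varphi$ of the unit sphere by requiring $L(1,u)$ to be a multiple of $(1,\varphi(u))$. It reverses the sign of $h(u)=z_0+\langle\bar z,u\rangle$. Since $h(-u)=2z_0-h(u)$, the map $u\mapsto\varphi^{-1}(-u)$ takes the cap $\{h\ge0\}$ into itself. By Brouwer's theorem, $\varphi(u)=-u$ for some $u$. Then $L(1,u)\perp(1,u)$, a contradiction.

In the remaining cases $L$ lies in the identity component, by (F3). Write $L=Ce^X$. If $L$ has a negative eigenvalue, then $C$ has the eigenvalue $-1$. By (F1) and (F4), a conjugate of $C$ fixes a Jordan frame and has this eigenvalue on one of its Peirce spaces. Hence $C$ has the eigenvalue $-1$ on an invariant subspace $V_f$ with $f$ of rank two.

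The subspaces of this kind form a compact set, invariant under $e^{tX}$. The Plücker coordinates of $e^{tX}V_f$ are linear combinations of functions $t^je^{\mu t}$ with real $\mu$. So, as $t\to\infty$, these subspaces converge to an $X$-invariant subspace $V_g$ of the same kind. Now $L|_{V_g}$ has a negative eigenvalue, contrary to the Lorentz case. □

The next equivalence is known on $\mathcal S^n$ [2] and in cases (2) and (3) [9]. We need it on all algebras, so we include a proof. The use of congruences and compressions follows [8].

**Proposition 3.3.** *For $L\in Aut(K)$, the $\mathbf R_0$- and* **GUS**-*properties are equivalent.*

*Proof.* Let $L$ have the $\mathbf R_0$-property, and suppose that $x\neq x'$ both solve $\mathrm{LCP}(L,K,q)$. After compressing to the support of $x+x'$ and applying a congruence, we may assume $x+x'=e$. Let $f_0,f_1$ be the spectral idempotents of $x$ for the values $0,1$; they may be zero. Then
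$$y=Lx+q\in K_{f_0},\qquad y'=Lx'+q\in K_{f_1}.$$

Let $g$ be the support of $z=x-x'=2x-e$, and let $M$ be the compression of $L$ to $V_g$. Since $M$ is a cone automorphism, $Mz=y-y'$ is invertible in $V_g$. Hence $g=f_0+f_1$ and $z=f_1-f_0$. With $a=(y+y')^{-1/4}$ in $V_g$, the map $P_aMP_a$ sends $\sqrt{y'}-\sqrt y$ to its negative. This contradicts Lemma 3.2. Existence of solutions comes from Proposition 2.1. □

**Lemma 3.4.** *Along a continuous path in $Aut(V)$ on which $-1$ is never an eigenvalue, the $\mathbf R_0$-property holds everywhere or nowhere.*

*Proof.* Let $\alpha$ be the minimum of $\langle Uc,c\rangle$ over primitive idempotents $c$. It depends continuously on $U$. It suffices to show that, when $\alpha>0$, we have $\alpha=(1+\operatorname{Re}\lambda)/2$ for some eigenvalue $\lambda$ of $U$. This is clear if $\alpha=1$, so let $0<\alpha<1$ and let $c$ be a minimizer.

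Write a primitive idempotent $c'$ with $\langle c',c\rangle=\alpha$ as $\alpha c+v+w$, where $c\circ v=v/2$ and $c\circ w=0$. The element $w=P_{e-c}c'$ has rank one and trace $1-\alpha$, so $w^2=(1-\alpha)w$. The equation $c'^2=c'$ now gives
$$v^2=\alpha(1-\alpha)c+\alpha w,\qquad 2v\circ w=(1-\alpha)v .$$
Thus $v^2$ determines $w$, and $c,c'$ generate the subalgebra $\operatorname{span}\{c,v,w\}\cong\mathcal L^3$.

The tangent space at $c$ to the set of primitive idempotents is $\{v:c\circ v=v/2\}$. By minimality, $Uc+U^{-1}c$ is orthogonal to it. Hence
$$Uc=\alpha c+v+w,\qquad U^{-1}c=\alpha c-v+w .$$
The pairs $\{U^{-1}c,c\}$ and $\{c,Uc\}$ therefore generate the same copy of $\mathcal L^3$, which is invariant under $U$. Having no eigenvalue $-1$, the map $U$ acts on it as a rotation through some angle $\theta$, and $\alpha=(1+\cos\theta)/2$. □

The following is a Jordan algebra version of a theorem of Berberian [1].

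**Proposition 3.5.** *Let $a>0$ and $U\in Aut(V)$. If $L=P_aU$ has the $\mathbf R_0$-property, then so does $U$.*

*Proof.* Take $b$ from Lemma 3.1(b) and form the polar decompositions $P_b^tLP_b^t=R_tU_t$ for $0\le t\le1$. Each is congruent to $R_t^{1/2}U_tR_t^{-1/2}$, so $U_t$ has no eigenvalue $-1$ by Lemma 3.2. Since $U_1=P_bLP_b$ has the $\mathbf R_0$-property, so does $U_0=U$, by Lemma 3.4. □

## 4. Semigroups of cone automorphisms

For invertible $L$, put $\tau(L)=\operatorname{Tr}(L^{-T}L)$. If $P_bLP_b=U\in Aut(V)$, then $L^{-T}L=P_bU^2P_b^{-1}$. Lemma 3.1(b) therefore gives
$$|\tau(L)|\le\dim V\quad\text{for every cone automorphism with the $\mathbf R_0$-property.}\tag{4.1}$$

**Lemma 4.1.** *Let $L=Ce^X$ be an invertible linear map, decomposed as in (F2). If $\tau(L^k)$ is bounded for $k\ge1$, then $X$ is self-adjoint.*

*Proof.* Since $\tau(L^{-k})=\tau(L^k)$, the bound holds for all integers $k$. For $Z$ in the compact group generated by $C$, we have a finite expansion
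$$\tau(Ze^{tX})=\sum_{\mu,j}\varphi_{\mu,j}(Z)\,t^je^{\mu t}$$
with real $\mu$ and continuous coefficients. Every tail of $(C^k)$, in either direction, is dense in this group. If a term with $(\mu,j)\neq(0,0)$ were present, the dominant term would make $\tau(L^k)$ unbounded in one direction. So
$$\tau(e^{tX})=\dim V-\tfrac12t^2\|X-X^T\|_F^2+O(t^3)$$
is constant, and $X=X^T$. □

For a complete system of orthogonal idempotents $\mathcal F=\{f_1,\dots,f_m\}$, let $\mathcal P(\mathcal F)$ be the commutative group of all $P_a$ with $a=\sum a_if_i$ and $a_i>0$.

**Theorem 4.2.** *Let $V$ be any Euclidean Jordan algebra.*

*(a) If $\mathcal U\subseteq Aut(V)$ is a* **GUS**-*semigroup fixing each member of $\mathcal F$, then $\mathcal P(\mathcal F)\,\mathcal U$ is a* **GUS**-*semigroup.*

*(b) For every* **GUS**-*semigroup $S\subseteq Aut(K)$ there are such $\mathcal F$ and $\mathcal U$, and a $\Gamma\in Aut(K)$ commuting with $\mathcal P(\mathcal F)$, for which $\Gamma^{-1}S\,\Gamma\subseteq\mathcal P(\mathcal F)\,\mathcal U$.*

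*Proof.* In (a) the two factors commute, and $P_aU=P_{\sqrt a}UP_{\sqrt a}$ is congruent to $U$.

For (b), inequality (4.1) and Lemma 4.1 show that the Jordan decomposition of each $L\in S$ has the form $L=C_LP_{a_L}$ with $a_L>0$. Choose a system $\mathcal F$ of nonzero idempotents, of maximal size, such that every $V_{f_i}$ is invariant under $S$.

*Step 1: each $P_{a_L}$ is scalar on each $V_{f_i}$.* Suppose not, and restrict to the subalgebra concerned, which we call $V$ during this step. Let $\lambda$ be the largest eigenvalue of $a_L$ and $f\ne e$ its idempotent. Along a sequence $k\to\infty$ with $C_L^k\to I$, we have $\lambda^{-2k}L^k\to P_f$.

For any $N\in S$ and $\rho>0$, the spectral projection of $N$ for the eigenvalues of modulus greater than $\rho$ is a spectral projection of $P_{a_N}$. It is therefore orthogonal. Fix $M\in S$, apply this to $L^kM$ and $ML^k$, and pass to the limit. We find that the spectral projections of $P_fM$ and $MP_f$ for their nonzero eigenvalues are orthogonal.

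By Lemma 3.1(a), $P_fM$ is invertible on its range $V_f$. Its kernel $M^{-1}(V_f^\perp)$ is thus orthogonal to $V_f$. Likewise, the range $M(V_f)$ of the similar map $MP_f$ is orthogonal to its kernel $V_f^\perp$. So every $M\in S$ preserves $K_f$ and $K\cap V_f^\perp=K_{e-f}$. This contradicts the maximality of $\mathcal F$.

*Step 2: $L\mapsto C_L$ is multiplicative.* Step 1 gives $P_{a_L}\in\mathcal P(\mathcal F)$. The scalar by which this map acts on $V_{f_i}$ is $|\det(L|_{V_{f_i}})|^{1/\dim V_{f_i}}$, so $P_{a_{LM}}=P_{a_L}P_{a_M}$.

Any cone automorphism $P_bU$ preserving all the $V_{f_i}$ has $b\in\bigoplus V_{f_i}$ and $Uf_i=f_i$. It therefore commutes with $\mathcal P(\mathcal F)$. Hence $C_{LM}=C_LC_M$. Also, $C_L$ is congruent to $L$ and so has the $\mathbf R_0$-property.

*Step 3: the group $G$ generated by the $C_L$ is bounded.* Each $C_L^{-1}$ is a limit of positive powers of $C_L$. So $G$ lies in the closure of $\{C_L\}$, and both $\operatorname{Tr}$ and $\tau$ are bounded on $G$.

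A regular function bounded on $G$ is also bounded on the real Zariski closure $\widehat G$. Indeed, its right translates by $G$ span a finite dimensional $\widehat G$-invariant space of functions on $\widehat G$. The supremum over $G$ is a $G$-invariant norm on this space. Thus $G$, and hence $\widehat G$, preserves an inner product there. Evaluating the translates at $I$ proves the assertion.

Now let $Ce^X\in\widehat G$. Lemma 4.1 shows that $X$ is self-adjoint. The traces of all integer powers of $Ce^X$ are bounded, so its eigenvalues have modulus one, and $X=0$. A real algebraic group without nontrivial unipotent or hyperbolic elements is compact [3]. This proves Step 3.

Finally, let $p$ be the average in (F1) for the closure of $G$, and put $\Gamma=P_{\sqrt p}$. Since $p\in\bigoplus V_{f_i}$, the map $\Gamma$ commutes with $\mathcal P(\mathcal F)$. The algebra automorphisms $U_L=\Gamma^{-1}C_L\Gamma$ form a semigroup $\mathcal U$ fixing each $f_i$. As $P_pU_L=\Gamma C_L\Gamma$ has the $\mathbf R_0$-property, Propositions 3.5 and 3.3 show that $\mathcal U$ is a **GUS**-semigroup. □

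**Remark.** Conjugation in $Aut(K)$, unlike congruence, can destroy the **GUS**-property. Theorem 4.2 describes the conjugacy classes that contain a **GUS**-semigroup. Conjugation in $Aut(V)$ is a congruence, so no such qualification is needed in the next section.

## 5. Semigroups of algebra automorphisms

Applying Lemma 3.4 to the path $e^{tD}$, and then Proposition 3.3, gives a test:
$$e^D\text{ has the \textbf{GUS}-property whenever $D$ is a derivation of spectral radius less than }\pi.\tag{5.1}$$
Throughout this section, $\zeta=e^{2\pi i/7}$.

**Example.** Label the imaginary octonion units $i_k$, $k\in\mathbb Z_7$, so that $i_ki_{k+1}=i_{k+3}$. The substitutions $k\mapsto k+1$ and $k\mapsto2k$ generate a nonabelian group $G_{21}$ of octonion automorphisms, of order 21. It lies in the stabilizer of $\sum i_k$ in $G_2$. This stabilizer is a copy of $SU(3)$, acting in the standard way on the second summand of $\mathbb O=\mathbb C\oplus\mathbb C^3$.

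Let $SU(3)$ act entrywise on $\mathcal O_3$. An element with eigenvalues $e^{i\theta_j}$, where $\theta_1+\theta_2+\theta_3=0$, acts as $e^D$ for a derivation $D$ of spectral radius $\max|\theta_j|$. For the elements of orders 7 and 3 in $G_{21}$, the angles can be taken as $\pm\frac{2\pi}7(1,2,-3)$ and $\frac{2\pi}3(1,-1,0)$. By (5.1), $G_{21}$ is a **GUS**-group.

We call the following subgroups of $Aut(V)$ *model groups*. In the first three rows a matrix $u$ acts by $X\mapsto uXu^*$.

| $V$ | Connected model groups | Finite model groups |
|---|---|---|
| $\mathcal S^n$ | The unit scalars of $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$ acting on $\mathbb R^n=\mathbb F^{n/d}$, where $d=\dim\mathbb F$ divides $n$ | (only the trivial group) |
| $\mathcal H_n$ | $\{\mathrm{diag}(zI_p,I_{n-p}):z\in U(1)\}$ for $0<p<n$; and $SU(2)\otimes I_{n/2}$ for even $n$ | $\langle\mathrm{diag}(I_p,\zeta I_r,\zeta^3I_s)\rangle$, with $p,r,s\ge1$ and $p+r+s=n$ |
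| $\mathcal Q_n$ | $\{uI_n:u\in Sp(1)\}$ and $\{\mathrm{diag}(u,I_{n-1}):u\in Sp(1)\}$ | $\langle\mathrm{diag}(\zeta^2,\zeta I_{n-1})\rangle$ |
| $\mathcal O_3$ | The standard subgroups $SU(2)$ and $SO(3)$ of $SU(3)$ | $G_{21}$ |

**Theorem 5.1.** *Let $V$ be simple of rank at least three, and let $S\subseteq Aut(V)$ be a semigroup. The following are equivalent.*

*(i) Every member of $S$ has the* **GUS**-*property.*

*(ii) Every member of $S$ has the $\mathbf R_0$-property.*

*(iii) $S$ contains no involution and is conjugate in $Aut(V)$ to a subset of a model group.*

We first treat subgroups of a torus. Call three characters of a compact abelian group *heptagonal* if, in some order, they are $\psi,\psi\chi,\psi\chi^3$ with $\chi$ of order 7. The exponents $0,1,3$ do not form an arithmetic progression modulo 7 in any order.

**Lemma 5.2.** *Let $V$ be $\mathcal H_n$, $\mathcal Q_n$ $(n\geq 3)$ or $\mathcal O_3$. Let $A$ be a closed subgroup of $T$ in which the elements with the $\mathbf R_0$-property are dense. Up to conjugacy, one of the following holds.*

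*(a) $A$ lies in a circle $(z,\dots,z,1,\dots,1)$ for $\mathcal H_n$, or in one of the circles $(z,\dots,z)$, $(z,1,\dots,1)$ for $\mathcal Q_n$ and $\mathcal O_3$.*

*(b) $A$ is a finite model group for $\mathcal H_n$, or is generated by $(\zeta^2,\zeta,\dots,\zeta)$ for $\mathcal Q_n$ and $\mathcal O_3$.*

*Proof.* Regard the $z_i$ as characters of the preimage of $A$ in $U(1)^n$. Choose $w_1,w_2,w_3$ among them, with distinct indices. For $\mathcal Q_n$ and $\mathcal O_3$, any of the three may also be inverted. We claim that
$$|w_1+w_2+w_3|>1\tag{5.2}$$
at every element with the $\mathbf R_0$-property.

For $\mathcal H_n$ and $\mathcal Q_n$, we have $\langle uvv^*u^*,vv^*\rangle=|v^*uv|^2$. So $0$ is not in the convex hull of the three values, and they lie in an open semicircle. Rotate them to $1,e^{i\alpha},e^{-i\beta}$ with $\alpha,\beta\ge0$ and $\alpha+\beta<\pi$. Then $\cos\alpha+\cos\beta>0$, which proves (5.2).

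For $\mathcal O_3$, the six weights $w_i/w_j$ form a root subsystem of type $A_2$. By (F4), the three corresponding real planes lie in different Peirce spaces. Together with the frame they span a $T$-invariant simple subalgebra of rank three and dimension nine, that is, a copy of $\mathcal H_3$. Since $|w_1+w_2+w_3|^2$ is $3$ plus the sum of the six weights, the complex case gives (5.2).

By Lemma 7.1 in the Appendix, every such triple of *distinct* characters is heptagonal. For $\mathcal H_n$, that lemma also shows that there are at most three distinct $z_i$, which finishes the proof. For $\mathcal Q_n$ and $\mathcal O_3$ there are two cases.

*Case 1: no such triple consists of distinct characters.* Then there are at most two different sets $\{z_i,z_i^{-1}\}$. If there is only one, $A$ lies, after inversions, in the circle $(z,\dots,z)$.

If there are two, any set that is repeated consists of a single real character. They cannot both be repeated, since their quotient would be a weight equal to $-1$ on a nonempty open subset of $A$. Hence $A$ lies, after a permutation, in the circle $(z,1,\dots,1)$.

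*Case 2: some triple, say $z_1,z_2,z_3$, is heptagonal.* Comparing $z_1,z_2$ with each $z_l^{\pm1}$, $l\ge3$, shows that all quotients $z_l^{\pm1}/z_1$ lie in one group $\langle\chi\rangle$ of order 7. In particular $z_3^2\in\langle\chi\rangle$. Hence $z_i=\varepsilon\chi^{a_i}$ for one real character $\varepsilon$, which is immaterial modulo $\pm I$.

No three exponents, with any signs, form an arithmetic progression with distinct terms. For $a\neq0$ in $\mathbb Z_7$, this excludes
$$(-a,0,a),\qquad(0,a,2a),\qquad(a,2a,3a),\qquad(-2a,2a,-a).$$
Any two different nonzero classes modulo sign can be written as $\pm a,\pm2a$. If an exponent were zero, the first two exclusions would leave at most one nonzero exponent, which is impossible in Case 2. The third exclusion then leaves exactly two classes, $\pm a$ and $\pm2a$. By the fourth, the class $\pm2a$ occurs only once. This is (b). □

We call the conjugates of the circles in (a) *model circles*, and the conjugates of the groups in (b) *exceptional*.

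*Proof of Theorem 5.1.* Proposition 3.3 gives (i) ⇔ (ii).

(iii) ⇒ (i). A maximal torus of a nontrivial connected model group is a circle with only one pair of nontrivial weights on $V$. So each element of the group is $e^D$ for a derivation $D$ with eigenvalues in $\{0,\pm i\theta\}$, where $0\le\theta\le\pi$. The value $\theta=\pi$ gives an involution. Otherwise (5.1) applies.

The group $G_{21}$ was treated in the Example. For the other finite model groups it suffices, by inversion, to check the first, second and fourth powers of the generator. Measure angles in units of $2\pi/7$. For $\mathcal H_n$ they can be taken as $(0,1,3)$, $(0,2,-1)$ and $(7,4,5)$. For $\mathcal Q_n$, modulo $\pm I$, they can be taken as
$$(2,1,\dots,1),\qquad(\tfrac12,-\tfrac32,\dots,-\tfrac32),\qquad(-\tfrac52,\tfrac12,\dots,\tfrac12).$$
In each case the derivation has spectral radius $6\pi/7$, and (5.1) applies.

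For $\mathcal O_3$ there is only one conjugacy class of model circles and one of exceptional groups. By what was just proved, they are represented by a maximal torus of $SU(2)$ and by the subgroup of order 7 in $G_{21}$. Thus every group in Lemma 5.2 is conjugate into a model group.

(ii) ⇒ (iii). Involutions are excluded by Proposition 2.1.

First let $V=\mathcal S^n$, and let the orthogonal matrix $u$ represent a member of $S$. Every positive power of $u$ is positive or negative definite, so its eigenvalues lie in an open semicircle. Apply Lemma 7.1 to the compact group generated by $u$. The spectrum of $u$ either has at most two points or is a scalene triangle, and symmetry under complex conjugation rules out the triangle. The spectrum is not $\{1,-1\}$, so $u+u^T$ is scalar.

These matrices $u$ span a real algebra $\mathbb F$ containing $I$ in which $x+x^T$ is always scalar. It is closed under transposition, so $x^Tx$ is scalar too, and $\mathbb F$ is a division algebra. By Frobenius' theorem, $\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$. An orthonormal $\mathbb F$-basis of $\mathbb R^n$ puts $S$ in a model group.

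For the other algebras, let $G$ be the closure of $S$. It is a compact group, contained in the identity component of $Aut(V)$ by (F3).

*Case 1: $G$ is infinite.* By Lemma 5.2, each member of $S$ lies in a model circle or an exceptional group. The union of all these groups is compact, so it contains $G$. Consequently, every infinite closed subgroup of $G$ with a dense cyclic subgroup is a model circle.

Let $T_0$ be a maximal torus of $G$. If $g\in G$ centralizes $T_0$, the closed group generated by $g$ and $T_0$ has a dense cyclic subgroup. Hence $T_0$ is a model circle and is its own centralizer in $G$.

Suppose that $T_0$ is the identity component of $G$. If $G\ne T_0$, choose $g\in S\setminus T_0$. It inverts $T_0$, and $g^2\in T_0$, so $g^4=I$. Then $g$ or $g^2$ is an involution in $S$, which is impossible. Thus $G=T_0$.

Otherwise the identity component is a quotient of $SU(2)$. It contains an element inverting $T_0$, so every component of $G$ meets the centralizer of $T_0$. Therefore $G$ is connected and is the image of a homomorphism from $SU(2)$.

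- For $\mathcal H_n$, the homomorphism lifts to a representation on $\mathbb C^n$ with only two distinct weights. This is a multiple of the standard representation.
- For $\mathcal Q_n$, it lifts to $Sp(n)$ with weights proportional to $(1,\dots,1)$ or $(1,0,\dots,0)$. The three-dimensional representation cannot occur exactly once in the quaternionic representation $\mathbb C^{2n}$. So the standard representation occurs $n$ times, or once together with trivial summands. These are the two model groups.
- For $\mathcal O_3$, the weights of $SU(2)$ on $V$ are $0,\pm m$, which forces $m\in\{1,2\}$. The restriction of the homomorphism to the diagonal circle is determined up to conjugacy by $m$. This restriction determines the homomorphism up to conjugacy (Mal'cev and Dynkin; see [14]). The values $m=1$ and $m=2$ are realized by the model groups $SU(2)$ and $SO(3)$.

*Case 2: $G$ is finite.* Then $G=S$, and its order is odd. We first show that any two commuting members lie in a common maximal torus.

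For $\mathcal H_n$, their lifts satisfy $uv=\omega vu$. If $\omega\neq1$, then $u$ has trace zero, so $0$ is in its numerical range, contrary to (ii). For $\mathcal Q_n$, their lifts of odd order commute in $Sp(n)$. In the simply connected groups $Sp(n)$ and $F_4$, centralizers of elements are connected, so commuting pairs lie in a torus.

By Lemma 5.2, commuting pairs in $G$ generate cyclic groups. Since the order is odd, all Sylow subgroups are cyclic. The Hölder–Burnside–Zassenhaus theorem [15] then gives $G=\langle g,h\rangle$ with $hgh^{-1}=g^k$. If $g$ and $h$ commute, Lemma 5.2 finishes the proof.

Suppose they do not. As $h$ has odd order, $g^k\neq g^{\pm1}$. An element of a model circle has spectrum $\{1,\lambda,\lambda^{-1}\}$, so it is conjugate to no power of itself other than possibly itself and its inverse. Hence $\langle g\rangle$ is exceptional, and $k\equiv2$ or $4\pmod 7$.

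For $\mathcal H_n$, a lift of $h$ permutes the three eigenspaces of a lift of $g$ nontrivially. It therefore sends some nonzero vector to an orthogonal one, contrary to (ii). For $\mathcal Q_n$, the matrix $\mathrm{diag}(\zeta^2,\zeta I_{n-1})$ would be conjugate in $Sp(n)$ to its $k$th power, which the multiplicities of its eigenvalues forbid.

So $V=\mathcal O_3$. The abelian group $\langle g,h^3\rangle$ equals $\langle g\rangle$ by Lemma 5.2. Thus $|G|=21$ and $h$ has order three. We may assume $g\in G_{21}$; its fixed subalgebra is then $\mathcal H_3$, of dimension nine.

Since $h$ is conjugate into the model group $SU(2)$, its trace on $V$ is $15+12\cos(2\pi/3)=9$. It permutes the six other complex eigenspaces of $g$ without fixing any, so its trace on $\mathcal H_3$ is also $9$. Being orthogonal, $h$ fixes $\mathcal H_3$ pointwise.

The pointwise stabilizer of $\mathcal H_3$ is the group $SU(3)$ of the Example [16]. The nonabelian group of order 21 has only two faithful three-dimensional complex representations, and they differ by an automorphism of the group. Hence $G$ is conjugate to $G_{21}$. □

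## 6. Some consequences

**Corollary 6.1.** *Let $V$ be simple of rank at least three. A finite* **GUS**-*group in $Aut(K)$ is cyclic of odd order, unless $V=\mathcal O_3$ and the group is conjugate to $G_{21}$. In contrast, the finite groups that occur as* **GUS**-*groups on some Lorentz cone are exactly those of odd order.*

*Proof.* By Theorem 4.2, a finite **GUS**-group is conjugate to one in $Aut(V)$, and so has odd order. Subgroups of odd order in a circle, $SU(2)$ or $SO(3)$ are cyclic, so Theorem 5.1 gives the first assertion. For the second, apply item (2) of the Introduction to the regular representation. □

Infinite **GUS**-groups can be far from commutative. By Theorem 5.1, every free subgroup of a three-dimensional model group is one.

**Corollary 6.2.** *Let $V$ be simple. Every* **GUS**-*semigroup in $Aut(K)$ consists of quadratic representations if and only if $V=\mathbb R$ or $V=\mathcal S^n$ with $n$ odd.*

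*Proof.* In these cases $\mathcal U$ is trivial in Theorem 4.2, and $\Gamma$ commutes with $\mathcal P(\mathcal F)$. Every other simple algebra has a **GUS**-group of order three, whose generator is not self-adjoint. □

Recall that $Z$ is *Lyapunov-like* exactly when $e^{tZ}\in Aut(K)$ for all real $t$; see [9, Section 7].

**Corollary 6.3.** *Let $Z$ be Lyapunov-like on any Euclidean Jordan algebra. Then $e^{tZ}$ has the* **GUS**-*property for all $t>0$ if and only if $Z=L_a$ for some $a\in V$.*

*Proof.* We have $e^{tL_a}=P_{\exp(ta/2)}$, which gives sufficiency. Conversely, apply the proof of Theorem 4.2 to $S=\{e^{tZ}:t\geq0\}$. By the determinant formula in Step 2, the maps $U_L$ form a continuous one-parameter semigroup of orthogonal maps. It avoids the eigenvalue $-1$, so it is trivial. Hence $S\subseteq\mathcal P(\mathcal F)$, and $Z=L_a$ with $a$ in the span of $\mathcal F$. □

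**Concluding Remarks.** We have determined, up to conjugacy, the semigroups of cone automorphisms in which global uniqueness survives all compositions. Two problems remain.

(1) For a given finite **GUS**-group $G\subseteq Aut(V)$, describe the open set of $p>0$ for which $P_pGP_p^{-1}$ is again a **GUS**-group.

(2) Which finite groups can be realized by **GUS**-transformations of $\mathcal S^n$ that need not preserve the cone?

## 7. Appendix

For a group with a dense cyclic subgroup, the first assertion below is essentially the theorem of Johnson and Newman [13]. We need it for general compact abelian groups. The proof adapts the forbidden-subgraph method for graphs with least eigenvalue greater than $-2$ [6].

**Lemma 7.1.** *Let $w_1,w_2,w_3$ be distinct characters of a compact abelian group, with $|w_1+w_2+w_3|>1$ on a dense subset. Then they are heptagonal. Moreover, no four distinct characters have all their triples heptagonal.*

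*Proof.* Put $a=w_1/w_2$, $b=w_2/w_3$ and $c=w_3/w_1$. Let $\nu(\psi)$ count the occurrences of $\psi$ in the list $a^{\pm1},b^{\pm1},c^{\pm1}$. The function $F=|w_1+w_2+w_3|^2-1$ is $2$ plus the sum of this list, and it is positive on a dense open set. For distinct characters $\psi_i$ and real numbers $t_i$, not all zero, Haar integration gives
$$0<\int F\,\Big|\sum t_i\psi_i\Big|^2=2\sum t_i^2+\sum_{i\ne j}t_it_j\,\nu(\psi_i/\psi_j).$$
Taking the characters $1,\psi$ with coefficients $1,-1$ shows that $\nu\le1$. So the six listed characters are distinct.

Next give $a,b,c$ the coefficient $1$ and their inverses the coefficient $-1$. The first sum contributes $12$. Since $abc=1$, the pairs with opposite signs contribute at most $-12$. Hence $u/v$ is in the list for some distinct $u,v\in\{a,b,c\}$.

The list is $u^{\pm1},v^{\pm1},(uv)^{\pm1}$, and $u^2,v^2\neq1$. The only possibilities are therefore $u=v^2$ and $v=u^2$. Thus $\{a,b,c\}=\{\chi,\chi^2,\chi^{-3}\}$, where $\chi$ has order at least 7, possibly infinite.

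At a point where $\chi=e^{i\theta}$,
$$F=8\cos(\theta/2)\cos\theta\cos(3\theta/2).$$
This is nonpositive on $[\pi/3,\pi/2]$ and negative in the interior of that interval, so $\chi$ has finite order $N$. For $N\ge8$ the interval contains a multiple of $2\pi/N$, and then $F\le0$ on a nonempty open set. Hence $N=7$, and the triple is heptagonal.

Finally, suppose that $1,\chi,\chi^3$ and a fourth character have all their triples heptagonal. The triple containing $1$, $\chi$ and the fourth character forces the latter to be $\chi^5$. But $1,3,5$ is an arithmetic progression. □
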